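# Coordinate-wise Primal Averaging Without a Consensus Lemma

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the convergence theorem of Ghassemi and Sarwate for distributed coordinate-wise primal averaging. The proof follows one quantity, the total squared distance from the nodes to the optimum, and never bounds the disagreement between nodes. It treats fixed and random weight matrices together, allows arbitrary initial points, and improves their rate from $\mathcal O(\log^2T/T)$ to $\mathcal O(\log T/T)$. The published statement needs two corrections, to the domain of the gradient bounds and to the threshold on $T$. We show why, and recover the published constants. We also include a brief proof of their centralized theorem.**

## I. Introduction

When communication is scarce, agents solving a joint optimization problem may be able to exchange only a few coordinates of their estimates in each round. Ghassemi and Sarwate [1] studied such schemes, building on the method of Nedić and Ozdaglar [2]. Their main result bounds the error at every node of an $n$-node network by $\mathcal O(\sqrt n\log^2T/T)$ for strongly convex objectives. It is stated for fixed weights [1, Theorem 2] and for random weights [1, Theorem 3].

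The usual analysis solves two recursions. One measures progress toward the optimum, up to an error caused by disagreement between nodes. The other yields a *consensus lemma*, which bounds that disagreement by convolving the step sizes with a geometric sequence. This is the route taken in [1] and in related work on strongly convex objectives [3]–[6]. For fixed weights, variants of the method are already known to attain rates $\log T/T$ [3], [4] and $1/T$ [5], so our contribution is the proof and not the dependence on $T$.

The closest analyses are those of Yuan, Proutiere and Shi [7, Section 2.3] and Wu et al. [8, Lemmas 3.1 and 3.4]. They work with the same potential as we do. In estimating it they use only that averaging does not increase it, and so they still need a consensus lemma.

We keep the amount by which averaging decreases the potential. This gain is quadratic in the disagreement, whereas every error that the disagreement causes is linear in it. That includes the error of evaluating the objective at one particular node, provided the gap at that node is given weight $\sqrt n$. Completing a single square then removes all of these errors. We need no recursion for the disagreement or for the network average, no matrix products, no convolution sums, and no condition on the initial points.

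The ingredients have precedents. Offsetting a Lipschitz error by progress toward a feasible set is familiar from random projection methods [9], [10]; here the feasible set is the consensus subspace. A Young inequality tuned to the spectral gap also appears in the stability and consensus estimates of Wu, Yin and Dai [11]. The final telescoping sum is that of Hazan, Agarwal and Kale [12]. Our centralized proof only condenses the one in [1], whose potential comes from Shalev-Shwartz and Tewari [13]. None of our proofs relies on a result from these papers.

## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$. Nodes are indexed by $i,k,l\in[n]$, coordinates by $j\in[d]$, and time by $t$. The $j$-th basis vector is $e^j$, the all-ones vector is $\mathbf 1$, and $\nabla_j$ is the $j$-th partial derivative. Unmarked norms are Euclidean and logarithms are natural. The symbol $\mathbb E_t$ denotes expectation given everything that happens before the update at time $t$.

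### B. Optimization

**Definition 1.** *A differentiable $f:\mathbb R^d\to\mathbb R$ is $\lambda$-strongly convex, for $\lambda>0$, if all $u,v$ satisfy*

$$f(u)\ge f(v)+\nabla f(v)^\top(u-v)+\frac\lambda2\|u-v\|^2. \tag{1}$$

**Definition 2.** *A differentiable $f$ is coordinate-wise $L$-smooth if $|\nabla_jf(w+he^j)-\nabla_jf(w)|\le L|h|$ for all $w$, $h$ and $j$.*

### C. Network Model

At time $t$, coordinate $j$ is averaged with a doubly stochastic $n\times n$ matrix $Q^j(t)$ supported on the communication graph. The tuple $(Q^1(t),\dots,Q^d(t))$ is independent of the past, but its members may depend on one another.

A doubly stochastic matrix $Q$ fixes $\mathbf 1$ and maps $\mathbf 1^\perp$ into itself. Its norm on $\mathbf 1^\perp$ is its second singular value $\sigma_2(Q)\le1$. We measure connectivity by the mean-square contraction used for randomized gossip [14]: for some $p_j\in(0,1]$,

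$$\mathbb E\|Q^j(t)z\|^2\le(1-p_j)\|z\|^2\qquad\text{for all }z\perp\mathbf 1. \tag{2}$$

The bounds in [1] are expressed through numbers $b_j>0$, defined as follows.

- For i.i.d. weights, $e^{-b_j}=\mathbb E[\sigma_2(Q^j(t))]$.
- For fixed weights, $e^{-b_j}=\sqrt{\lambda_2(Q^j)}$. We read $\lambda_2(Q)$ as the second largest eigenvalue modulus when $Q$ is symmetric, and as $\lambda_2(Q^\top Q)$ otherwise.

In each case $\mathbb E[\sigma_2(Q^j(t))^2]\le e^{-b_j}$, so (2) holds with $p_j=1-e^{-b_j}$.

## III. Problem Setups and Algorithms

### A. Centralized problem

Let $f$ be convex and coordinate-wise $L$-smooth, with a minimizer $w^*$. Proportional stochastic coordinate descent (PSCD) computes $g_t=\nabla f(w_t)$, draws $j$ with probability $|(g_t)_j|/\|g_t\|_1$, and sets

$$w_{t+1}=w_t-\eta\|g_t\|_1\operatorname{sgn}((g_t)_j)\,e^j,\qquad \eta=\frac1{\alpha L}. \tag{3}$$

It stays in place if $g_t=0$. As in [1, Eq. (19)], the constant $\alpha>0$ must satisfy $\|g_t\|_1^2\le\alpha\|g_t\|^2$ at every step. Any $\alpha\ge d$ does.

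### B. Coordinate-wise Primal Averaging

Node $k$ holds a $\lambda$-strongly convex function $f^k$. The network seeks the minimizer $w^*$ of $f_D=\frac1n\sum_kf^k$, and we write

$$\Delta(w)=f_D(w)-f_D(w^*)\ge0.$$

Starting from arbitrary points $w_1^k$, the nodes iterate

$$(w^k_{t+1})_j=\sum_{l=1}^nQ^j_{kl}(t)\,(w^l_t)_j-\eta_t\nabla_jf^k(w^k_t),\qquad\eta_t=\frac1{\lambda t}. \tag{4}$$

Node $i$ outputs $\widetilde w^i_T=\frac1T\sum_{t=1}^Tw^i_t$. Both the synchronous and the asynchronous algorithm of [1] have this form.

In [1] the gradients are assumed bounded on all of $\mathbb R^d$. No strongly convex function has this property, since (1) implies $\|\nabla f(u)-\nabla f(v)\|\ge\lambda\|u-v\|$. We therefore use the following weaker hypothesis.

**Assumption 1.** *There is a convex set $K$, almost surely containing $w^k_t$ for all $k\in[n]$ and $t\le T$, on which $\|\nabla f^k\|\le M$ and $|\nabla_jf^k|\le M_j$ for all $k$ and $j$.*

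Integrating along a segment gives

$$|f^k(u)-f^k(v)|\le\sum_jM_j|u_j-v_j|\qquad(u,v\in K), \tag{5}$$

and the same inequality holds for $f_D$.

The conclusion of [1, Theorems 2 and 3], asserted there for $T\ge2e\max_jb_j$, is

$$\mathbb E\,\Delta(\widetilde w^i_T)\le\left(\frac{M^2}{2n\lambda}+\frac{18MM'\sqrt n}{\lambda}\log T\right)\frac{\log T}{T},\qquad M'=\sum_j\frac{M_j}{b_j}. \tag{6}$$

## IV. Convergence Analysis

We first dispose of the centralized method. We then prove the main theorem and compare it with (6).

### A. Centralized PSCD

**Theorem 1** ([1, Theorem 1]). *For $T\ge1$, the iterates (3) satisfy*

$$\mathbb E[f(w_T)-f(w^*)]\le\frac\alpha T\left(f(w_0)-f(w^*)+\frac L2\|w_0-w^*\|^2\right).$$

*Proof:* The step $\delta=w_{t+1}-w_t$ has $\mathbb E_t\delta=-\eta g_t$ and $L\|\delta\|^2=L\eta^2\|g_t\|_1^2\le\eta\|g_t\|^2$. It moves one coordinate, so integrating the smoothness condition gives $f(w_{t+1})\le f(w_t)+g_t^\top\delta+\frac L2\|\delta\|^2$. Put $\Psi_u(w)=f(w)+\frac L2\|w-u\|^2$. For any $u$ determined by the past,

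$$\begin{aligned}
\mathbb E_t\Psi_u(w_{t+1})-\Psi_u(w_t)&\le-\eta\big(g_t+L(w_t-u)\big)^\top g_t+\eta\|g_t\|^2\\
&=-\frac{g_t^\top(w_t-u)}\alpha\le-\frac{f(w_t)-f(u)}\alpha.
\end{aligned}$$

The choice $u=w_t$ shows that $\mathbb Ef(w_t)$ is non-increasing. Now take $u=w^*$, sum over $0\le t<T$, and use $\Psi_{w^*}\ge f(w^*)$. ■

### B. Distributed optimization over fixed and random networks

**Theorem 2.** *Under (2) and Assumption 1, the iterates (4) satisfy, for every node $i$ and every $T\ge1$,*

$$\mathbb E\,\Delta(\widetilde w^i_T)\le\frac{17\sqrt n\,S}{2\lambda}\cdot\frac{1+\log T}{T},\qquad S=\sum_{j=1}^d\frac{M_j^2}{p_j}. \tag{7}$$

*Proof:* Let $V_t=\sum_k\|w^k_t-w^*\|^2$. Fix $t\le T$, and write $\eta=\eta_t$ and $\bar w=\frac1n\sum_kw^k_t$. For each coordinate $j$, let $x_j,z_j,g_j\in\mathbb R^n$ have $k$-th entries

$$(w^k_t-w^*)_j,\qquad(w^k_t-\bar w)_j,\qquad\nabla_jf^k(w^k_t),$$

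respectively. Then $V_t=\sum_j\|x_j\|^2$, the vector $z_j$ is the projection of $x_j$ onto $\mathbf 1^\perp$, and $\|g_j\|\le\sqrt nM_j$.

With $Q=Q^j(t)$, the update replaces $x_j$ by $Qx_j-\eta g_j$. Since $Q$ fixes $\mathbf 1$ and preserves $\mathbf 1^\perp$, we have $\|Qx_j\|^2=\|x_j\|^2-\|z_j\|^2+\|Qz_j\|^2$ and $\|x_j-Qx_j\|=\|z_j-Qz_j\|\le2\|z_j\|$. Expanding the square and applying (2) gives

$$\mathbb E_t\|Qx_j-\eta g_j\|^2\le\|x_j\|^2-p_j\|z_j\|^2-2\eta g_j^\top x_j+4\eta\sqrt nM_j\|z_j\|+\eta^2nM_j^2. \tag{8}$$

To bound the inner products, put $D=\sum_jM_j\|z_j\|$. Then

$$\begin{aligned}
\sum_jg_j^\top x_j-\frac\lambda2V_t&\overset{(a)}\ge\sum_k\big(f^k(w^k_t)-f^k(w^*)\big)\\
&\overset{(b)}\ge n\Delta(\bar w)-\sqrt nD\\
&\overset{(c)}\ge\sqrt n\,\Delta(w^i_t)-2\sqrt nD.
\end{aligned} \tag{9}$$

Here (a) is (1) at each node, and (b) is (5) together with $\|z_j\|_1\le\sqrt n\|z_j\|$. In (c) we first use $\Delta(\bar w)\ge0$ to lower the factor $n$ to $\sqrt n$, and then use $\Delta(\bar w)\ge\Delta(w^i_t)-D$, which follows from (5).

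Sum (8) over $j$ and insert (9):

$$\mathbb E_tV_{t+1}\le(1-\lambda\eta)V_t-2\eta\sqrt n\,\Delta(w^i_t)+\sum_j\Big(8\eta\sqrt nM_j\|z_j\|-p_j\|z_j\|^2+\eta^2nM_j^2\Big).$$

Because $8ar-pr^2\le16a^2/p$ for all real $r$, and $p_j\le1$, the last sum is at most $17\eta^2nS$ whatever the vectors $z_j$ are. Substituting $\eta=1/(\lambda t)$, multiplying by $t$ and taking expectations, we get

$$\frac{2\sqrt n}\lambda\,\mathbb E\,\Delta(w^i_t)\le(t-1)\,\mathbb EV_t-t\,\mathbb EV_{t+1}+\frac{17nS}{\lambda^2t}.$$

Sum over $t\le T$. The potential terms telescope to $-T\,\mathbb EV_{T+1}\le0$. Convexity of $\Delta$ and $\sum_{t\le T}1/t\le1+\log T$ now give (7). ■

### C. The published constants and threshold

Passing from (7) to (6) is a matter of arithmetic.

**Corollary 1.** *Under Assumption 1, for fixed or i.i.d. weights, (6) holds for every $T\ge2$ with $b_j$ replaced by $\beta_j=\min\{b_j,\log T\}$. In particular, (6) holds exactly as printed whenever $T\ge\max_je^{b_j}$.*

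*Proof:* We may assume $M_j\le M$, since replacing $M_j$ by $\min\{M_j,M\}$ only lowers the bound. Put $\ell=\log T$ and $B=M\sum_jM_j/\beta_j$. It suffices to bound the expected gap by $18\sqrt nB\ell^2/(\lambda T)$.

With $p_j=1-e^{-b_j}$ we have $1/p_j\le1+1/b_j\le(1+\ell)/\beta_j$, so $S\le(1+\ell)B$. For $T\ge10$ we have $\frac{17}2(1+\ell)^2\le18\ell^2$, and (7) gives the claim.

For $2\le T\le9$, minimizing both sides of (1) over $u$ shows that every $w\in K$ satisfies

$$\Delta(w)\le\frac{\|\nabla f_D(w)\|^2}{2\lambda}\le\frac{M\sum_jM_j}{2\lambda}\le\frac{B\ell}{2\lambda}.$$

This is enough because $T\le36\ell$. ■

The case $T=1$ must be excluded, as the right side of (6) then vanishes. For $T\ge2$, the threshold of [1] implies ours whenever all $b_j\le5/2$, since $e^b\le\max\{2,2eb\}$ on that range. For the synchronous algorithm with a uniformly chosen coordinate and $d\ge2$, we have $Q^j(t)=I$ with probability at least $1/2$. Hence $b_j\le\log2$, and every $T\ge2$ is covered.

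Our threshold is therefore more demanding only for very rapidly mixing networks. For these, the threshold of [1] is not sufficient.

**Example 1.** Take $d=\lambda=1$ and $n=T$. Give every node the function $w^2/2+h(w)$, where $h(0)=0$ and $h'(w)=\max\{-1,\min\{1,Tw\}\}$, and start every node at $2$. The nodes always agree, and their iterates are $2,-1,0,0,\dots$. Assumption 1 holds with $K=[-1,2]$ and $M=M_1=3$. The output is $1/T$, so the gap is at least $h(1/T)=1/(2T)$.

Now let $Q=sI+(1-s)\mathbf 1\mathbf 1^\top/n$, with $s\in(0,1)$ chosen so that $b_1=T/(2e)$. This can be done under either definition of $b_1$. The threshold of [1] is met, but the right side of (6) is $\mathcal O(T^{-3/2}\log^2T)$. Thus (6) fails for large $T$.

One source of the discrepancy is [1, Eq. (28)]. There the squared norm of an average of $n$ gradients is bounded by $M^2/n$, although it can equal $M^2$.

## V. Conclusion

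The guarantee for coordinate-wise primal averaging follows from the standard analysis of strongly convex gradient descent, applied to all nodes at once, together with one completed square. The resulting bound saves a logarithmic factor over that of [1]. It also needs only the mean-square condition (2). It therefore applies to schemes such as pairwise gossip, where every realized matrix may have $\sigma_2=1$ and (6) gives no information.
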